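# On the Tensor Order Needed to Approximate Lipschitz Invariant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that are invariant to a permutation group $G$ on $n$ coordinates become universal once their hidden tensors have high enough order. That order can be linear in $n$, and for general groups little is known about the error at lower orders. We prove that networks of order $k$ approximate every 1-Lipschitz invariant function to within $O(\lambda(G)/k)$, where $\lambda(G)$ is read off from the orbits of a normal subgroup of $G$. In particular, order $O(\varepsilon^{-1}\log n)$ gives accuracy $\varepsilon$ for every primitive group. At constant accuracy the dependence on $\lambda(G)$ is optimal in the worst case: some primitive groups need order $\Omega(\log n)$, and some transitive groups need order $\Omega(n)$. The dependence on $\varepsilon$ is optimal up to a factor of $\log(1/\varepsilon)$.

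## 1 Introduction

Sets, images, tables, graphs and hypergraphs can all be stored as vectors whose coordinates are permuted by a symmetry group $G$. A common way to respect this symmetry is to alternate $G$-equivariant affine maps with pointwise nonlinearities. The hidden layers are then tensors, and a tensor of order $k$ on $n$ coordinates has $n^k$ entries per channel.

Maron et al. [12] proved that these networks are universal when the order is unrestricted, and that the alternating group needs order about $n/2$. They left open which groups allow good approximation at lower order. The known obstructions suggest that few do, since exact universality needs polynomially large order even for graphs [5].

These obstructions, however, involve inputs that are very close to each other. For the alternating group, the two inputs that cannot be told apart differ in only two coordinates. If the target is stable under small changes of its input, confusing them costs almost nothing. This leads to a quantitative form of the problem: *given $G$ and $\varepsilon$, what tensor order approximates every Lipschitz $G$-invariant function to within $\varepsilon$?*

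We give a bound that holds for every permutation group, together with examples that match it at constant accuracy. The upper bound has two steps. First, after a few coordinates are fixed, the remaining symmetry acts like a relabeling of the vertices of a hypergraph. Second, a few more fixed coordinates sort these vertices into classes whose members are nearly interchangeable in the input.

Our contributions are as follows:

- For every permutation group, the error at order $k$ is $O(\lambda(G)/k)$ (Theorem 2).
- For every primitive group, order $O(\varepsilon^{-1}\log n)$ suffices (Corollary 1), and the logarithm cannot be removed (Theorem 3).
- Transitivity is not enough: some transitive groups need order $\Omega(n)$ even for constant accuracy. More generally, the upper bound is optimal in the worst case up to a factor of $\log(1/\varepsilon)$ (Theorems 3 and 4).

## 2 Related Work

**Universality of invariant networks.** Universality for finite groups was established in [12, 13, 15]. The lower bound in [12] uses the fact that two groups with the same orbits on tuples have the same equivariant layers, and we use this fact in Section 5. Chen et al. [6] showed that separating all orbits is equivalent to universal approximation once an MLP is appended. Azizian and Lelarge [2] described the closure of classes that do not separate all orbits. Theorem 1 below is a quantitative version of this principle, and Lemma 2 uses the construction of indicator functions in [6]. These works concern zero approximation error and give no rate in terms of the tensor order.

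**Robust graph isomorphism.** The closest earlier result is due to Dahan, Grohe, Neuen and Novotný [7]. They showed that the Weisfeiler–Leman test of dimension $O(\varepsilon^{-1}\log m)$ distinguishes $m$-vertex graphs at edit distance $\varepsilon m^2$, and that dimension $\Omega(1/\varepsilon)$ is needed. A logarithmic lower bound at constant distance appears in [9]. The case of Corollary 1 in which the inputs are simple graphs essentially follows from [7], and we do not claim it as new. To our knowledge, no comparable bound was known for general groups, or for all primitive groups.

**Permutation groups.** We use Liebeck's bound on base sizes [11] and the Jordan–Liebeck theorem [8]. Babai [3] used the latter to attach supports to points, as we do. Separating vertices by fixing a few others is a classical technique that is also used in [7], and our analysis of it is an entropy increment argument as in [14]. The parity constraints in our lower bounds are in the spirit of [5].

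## 3 Separation and Approximation Error

**Notations.** Let $\Omega$ be a set of $n$ points and let $G\le \mathrm{Sym}(\Omega)$. Inputs belong to $\mathcal X=[0,1]^\Omega$, on which $G$ acts by $(gx)(\omega)=x(g^{-1}\omega)$. We put
$$\|x\|=\frac1n\sum_{\omega\in\Omega}|x(\omega)|,\qquad d_G(x,y)=\min_{g\in G}\|x-gy\|.$$
For $S\subseteq\Omega$, we write $G_S$ for the subgroup fixing every point of $S$, and we call $S$ a *base* if $G_S$ is trivial. A transitive group is *primitive* if it preserves no nontrivial partition of $\Omega$. We write $(a\,b)$ for a transposition, with $(a\,a)$ the identity. The symbol $\log$ denotes the base 2 logarithm, and all implied constants are absolute.

**Definition 1** ([12]). A **network of order $k$** is a composition of $G$-equivariant affine maps between spaces $\mathbb R^{\Omega^{k'}\times[a]}$ with $k'\le k$, interleaved with entrywise ReLUs, and followed by an invariant linear map and an MLP with scalar output. The depth and the numbers of channels $a$ are arbitrary. We denote this class by $\mathcal N_k(G)$, and write $x\sim_{G,k}y$ if $F(x)=F(y)$ for all $F\in\mathcal N_k(G)$.

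**Definition 2.** The **error at order $k$** is
$$E_k(G)=\sup_f\ \inf_{F\in\mathcal N_k(G)}\ \sup_{x\in\mathcal X}|f(x)-F(x)|,$$
where $f$ ranges over the $G$-invariant functions with $|f(x)-f(y)|\le\|x-y\|$.

Constant functions give $E_k(G)\le 1/2$. In general, the error is determined by how far apart two inseparable inputs can be.

**Theorem 1.** $E_k(G)=\frac12\sup\{d_G(x,y):x\sim_{G,k}y\}$.

*Proof.* Let $\eta$ be the supremum. If $x\sim_{G,k}y$, then every network errs by at least $d_G(x,y)/2$ on the target $d_G(x,\cdot)$. Hence $E_k(G)\ge\eta/2$.

Conversely, fix $f$ and $\gamma>0$. The pairs with $d_G(x,y)\ge\eta+\gamma$ form a compact set, and each is separated by some network. So finitely many networks form a vector $\Phi$ for which $|\Phi(x)-\Phi(y)|$ is bounded away from zero on this set. For a large enough $L$, all $x,y$ then satisfy
$$|f(x)-f(y)|\le\eta+\gamma+L|\Phi(x)-\Phi(y)|.$$
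The continuous function $\psi(v)=\min_y\big(f(y)+L|v-\Phi(y)|\big)$ obeys $f-\eta-\gamma\le\psi\circ\Phi\le f$. Approximating $\psi+(\eta+\gamma)/2$ by an MLP on the range of $\Phi$, and letting $\gamma\to0$, gives $E_k(G)\le\eta/2$. ∎

## 4 Bounding the Error through Normal Subgroups

### 4.1 Defining the orbit weight

Call a group *decomposable* if it is a direct product $A\times T_1\times\dots\times T_s$, where $s\ge0$, $A$ is abelian, and each $T_i$ is nonabelian simple. Every minimal normal subgroup of a finite group is decomposable.

**Definition 3.** The **orbit weight** of $G$ is
$$\lambda(G)=\min_M\ \sum_{O\text{ an orbit of }M\text{ on }\Omega}\big(1+\log|O|\big),$$
where $M$ ranges over the decomposable normal subgroups of $G$.

The trivial subgroup gives $\lambda(G)\le n$. If some decomposable normal subgroup is transitive, then $\lambda(G)\le1+\log n$. This is the case for:

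- all primitive groups, since their nontrivial normal subgroups are transitive;
- the translations of a periodic grid, extended by any of its rotations and reflections;
- $S_m$ and $A_m$, with $m\ge5$, acting on the entries of a uniform hypergraph of any arity;
- $S_{m_1}\times\dots\times S_{m_t}$ acting on the entries of an $m_1\times\dots\times m_t$ array.

### 4.2 The approximation rate

**Theorem 2.** There is an absolute constant $C$ such that, for every permutation group $G$ and every $k\ge1$,
$$E_k(G)\le C\,\lambda(G)/k.$$

**Corollary 1.** If $G$ is primitive on $n\ge2$ points, or more generally has a transitive decomposable normal subgroup, then order $O(\varepsilon^{-1}\log n)$ suffices for error $\varepsilon$.

The proof is in Appendix A and relies on the classification of finite simple groups through two cited results. At fixed accuracy, Corollary 1 gives hidden tensors with $n^{O(\log n)}$ entries per channel. Exact universality can require $n^{\Omega(n)}$ entries for the same groups [12].

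**Remark 1.** The proof shows that if $x\sim_{G,k}y$, then $x$ and some $gy$ are equal outside an $O(\lambda(G)/k)$ fraction of the coordinates. The same rate therefore holds for every continuous invariant function that changes by at most $1/n$ when one coordinate is changed.

## 5 Groups that Require High Order

The next result shows that the dependence on $\lambda(G)$ cannot be improved.

**Theorem 3.** There is $c>0$ such that, for all integers $r,d\ge1$, some group $G$ on $n=r3^d$ points has $\lambda(G)\le3rd$ and
$$E_k(G)\ge c\qquad\text{for all }k\le crd.$$
For $r=1$ the group is primitive. For infinitely many $r$, and every $d$, it can be taken transitive.

With $r=1$, this shows that the worst order over primitive groups is $\Theta(\log n)$ at any fixed accuracy below $c$. With $d=1$, it gives transitive groups that need order $\Omega(n)$ at the same accuracy.

The dependence on the accuracy is nearly optimal as well.

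**Theorem 4.** There is $c>0$ such that, for every $r\ge1$ and every sufficiently large $m$, some group $G$ has $\lambda(G)\le3r\log m$ and
$$E_k(G)\ge c/m\qquad\text{for all }k\le crm.$$

Both theorems are proved in Appendix B. For small $\varepsilon$, and $\Lambda$ at least a suitable multiple of $\log(1/\varepsilon)$, the order needed to handle all groups with $\lambda(G)\le\Lambda$ thus lies between $\Omega\big(\Lambda/(\varepsilon\log(1/\varepsilon))\big)$ and $O(\Lambda/\varepsilon)$.

## 6 Conclusions

For primitive groups, high tensor order is needed only at high precision, and logarithmic order reaches any fixed accuracy. For transitive groups in general, linear order can be needed at constant accuracy. Both statements are instances of one worst-case rate, governed by the orbit weight.

Three questions remain. First, our bounds differ by a factor of $\log(1/\varepsilon)$. Second, $\lambda(G)$ can overestimate the order needed by an individual group, and we do not determine that order group by group. Finally, we bound only the tensor order, and give no bound on the number of channels or on the size of the weights.

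## Appendix A. Proofs for Section 4

We state four lemmas, deduce Theorem 2 from them, and then prove them.

Say that a finite $G$-set $I$ has *order at most $k$* if the stabilizer of each of its elements contains $G_S$ for some $S\subseteq\Omega$ with $|S|\le k$.

**Lemma 1.** Let $k\ge1$. An equivariant ReLU network with invariant scalar output, whose hidden layers are spaces $\mathbb R^I$ for $G$-sets $I$ of order at most $k$, computes a function in $\mathcal N_k(G)$.

**Lemma 2.** Let $\ell\ge1$ and $S\subseteq\Omega$. If $x\sim_{G,|S|+\ell}y$, then $x\sim_{G_S,\ell}gy$ for some $g\in G$.

From now on, fix a subgroup $M$ attaining $\lambda=\lambda(G)$. Let its orbits be $\Omega_1,\dots,\Omega_r$, of sizes $n_1,\dots,n_r$.

**Lemma 3.** There exist

- disjoint finite sets $\Gamma_i$ (possibly none) of sizes $m_i\ge7$, with union $\Gamma$,
- an action of $\Sigma=\prod_i\mathrm{Sym}(\Gamma_i)$ on $\Omega$ that preserves each $\Omega_j$,
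- a *support* $\mathrm{supp}(\omega)\subseteq\Gamma$ for each $\omega\in\Omega$, and
- a set $S_0\subseteq\Omega$ of size $O(\lambda)$,

with the following properties.

(a) For $\sigma\in\Sigma$, we have $\mathrm{supp}(\sigma\omega)=\sigma\,\mathrm{supp}(\omega)$, and $\sigma\omega$ depends only on the restriction of $\sigma$ to $\mathrm{supp}(\omega)$.

(b) The number $t_{ij}=|\mathrm{supp}(\omega)\cap\Gamma_i|$ is the same for all $\omega\in\Omega_j$. Moreover, $t_{ij}\le\sqrt{m_i}$ and $\sum_i t_{ij}\ln m_i\le4\ln n_j$.

(c) Every element of $\prod_i\mathrm{Alt}(\Gamma_i)$ acts on $\Omega$ as an element of $G$.

(d) There is a homomorphism $h\mapsto\pi_h$ from $G_{S_0}$ to $\Sigma$ such that $h$ and $\pi_h$ act identically on $\Omega$. For each $i$, some $o\in S_0$ has a support that meets $\Gamma_i$ and is fixed pointwise by every $\pi_h$.

Let $L$ be a set of indices $i$, and put $\Sigma_L=\prod_{i\in L}\mathrm{Sym}(\Gamma_i)$. A *probe* in $\Omega_j$ consists of a point $\omega\in\Omega_j$ and an element $c_i\in\mathrm{supp}(\omega)\cap\Gamma_i$ for every $i\in L$ with $t_{ij}>0$. For such $i$, the probe's *reading* of an input $x$ at $b\in\Gamma_i$ is $x\big((c_i\,b)\omega\big)$.

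**Lemma 4.** Fix $x\in\mathcal X$, an index $j$, and an integer $\kappa\ge1$ such that $t_{ij}/m_i\le1/\kappa$ for all $i\in L$. There are $\kappa$ probes in $\Omega_j$ with the following property. If $Y\le\Sigma_L$ is the subgroup preserving all their readings of $x$, then $x$ agrees with some $Y$-invariant function on all but a $16\ln n_j/\kappa$ fraction of $\Omega_j$.

### A.1 Proof of Theorem 2

Fix $\varepsilon\in(0,1]$ and put $\kappa_j=\lceil40\ln(2n_j)/\varepsilon\rceil$. We show that $x\sim_{G,k}y$ implies $d_G(x,y)\le\varepsilon$ whenever $k\ge C'\lambda/\varepsilon$, for an absolute constant $C'$. By Theorem 1 and the bound $E_k(G)\le1/2$, this is enough.

Call $i$ *small* if $m_i\le\kappa_jt_{ij}$ for some $j$, and let $L$ be the set of the other indices.

**Choosing the points to fix.** We enlarge $S_0$ to a set $S$ in two steps.

First, fix $j$ and consider an $i$ with $m_i\le\kappa_jt_{ij}$. Write $m=m_i$, $t=t_{ij}$ and $w=\lceil m/t\rceil$, so that $t\le w\le\kappa_j$. Identify $\Gamma_i$ with $\{0,\dots,m-1\}$. Partition it into $w$ intervals of length at most $t$, and also into the $w$ residue classes modulo $w$. An interval and a residue class share at most one element. Each of these $2w$ sets has size at most $t\le m/2$, so it is the intersection of two $t$-sets. Hence there is a list of $4\kappa_j$ subsets of size $t$ that are simultaneously stabilized only by the identity of $\Gamma_i$.

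By (a), there are $4\kappa_j$ points of $\Omega_j$ whose supports run through these lists for all such $i$ at once. Add these points to $S$, for every $j$.

Second, for each $j$ take the $\kappa_j$ probes that Lemma 4 provides for $x$. For each probe $(\omega,(c_i))$, add two points to $S$: the point $\omega$, and a point whose support is $\mathrm{supp}(\omega)$ with each $c_i$ replaced by an element of $\Gamma_i\setminus\mathrm{supp}(\omega)$.

Now $|S|\le|S_0|+6\sum_j\kappa_j=O(\lambda/\varepsilon)$. Let $H=G_S$ act on $\Gamma$ through $h\mapsto\pi_h$. It fixes every element of the small sets $\Gamma_i$, and it fixes $\omega$ and each $c_i$ for every probe. Each map $b\mapsto(c_i\,b)\omega$ is therefore $H$-equivariant.

Put $\ell=1+\max_j\sum_it_{ij}$, which is $O(\lambda)$ by (b). By Lemma 2, after replacing $y$ by a $G$-translate we may assume that $x\sim_{H,\ell}y$.

**What the $H$-networks can count.** For an input $u$, define a coloring $\chi^u$ of $\Gamma$ as follows. If $b\in\Gamma_i$ with $i$ small, then $\chi^u(b)=b$. Otherwise $\chi^u(b)$ consists of $i$ and the list of all readings of $u$ at $b$.

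The $H$-set $\Gamma$ has order at most 1. To see this, let $b\in\Gamma_i$, take $o$ as in (d), and take $c\in\mathrm{supp}(o)\cap\Gamma_i$. If $b\in\mathrm{supp}(o)$, then $H$ fixes $b$. Otherwise $b$ is the only element of $\mathrm{supp}((c\,b)o)\setminus\mathrm{supp}(o)$, so it is fixed by the stabilizer of $(c\,b)o$ in $H$. It follows that the $H$-set
$$I=\{(\omega,\mathbf a):\omega\in\Omega,\ \mathbf a\text{ an ordering of }\mathrm{supp}(\omega)\}$$
has order at most $\ell$. Define the *record* of $u$ at $(\omega,\mathbf a)$ to be
$$\big(\text{the }\Sigma\text{-orbit of }(\omega,\mathbf a),\ \ \chi^u(\mathbf a),\ \ u(\omega)\big).$$

A color or a record consists of $H$-invariant constants, together with coordinates of $u$ at $H$-equivariantly chosen positions. One $H$-equivariant affine layer therefore computes all of them. Only finitely many colors and records occur for $x$ and $y$, so a pointwise ReLU network followed by a sum can count the occurrences of any one of them. By Lemma 1, applied to $H$, the inputs $x$ and $y$ have the same multiset of colors and the same multiset of records.

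**Aligning the inputs.** Since the color counts agree, there is $\sigma\in\Sigma_L$ with $\chi^y\circ\sigma=\chi^x$. Put $y^*=\sigma^{-1}y$, and let $Y\le\Sigma_L$ be the group preserving $\chi^x$. The record of $y$ at $\sigma(\omega,\mathbf a)$ is
$$\big(\text{the }\Sigma\text{-orbit of }(\omega,\mathbf a),\ \ \chi^x(\mathbf a),\ \ y^*(\omega)\big).$$

The first two entries determine exactly the $Y$-orbit of $(\omega,\mathbf a)$. Indeed, an element of $\Sigma$ that preserves the colors of the entries of $\mathbf a$ agrees on $\mathbf a$ with an element of $Y$, and by (a) the two also agree at $\omega$. Each $Y$-orbit in $I$ projects onto a $Y$-orbit in $\Omega$, with fibers of equal size. Hence **$x$ and $y^*$ have the same multiset of values on every $Y$-orbit in $\Omega$.**

The group $Y$ is contained in the group of Lemma 4 for each $j$. So $x$ differs from a $Y$-invariant function on at most a $16\ln n_j/\kappa_j$ fraction of $\Omega_j$. By the equality of multisets, $y^*$ differs from that function equally often. Thus $x$ and $y^*$ differ on at most a $32\ln n_j/\kappa_j$ fraction of $\Omega_j$.

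It remains to replace $\sigma$ by an element of $G$. Let $\theta$ be a product of one transposition in each $\Gamma_i$ on which $\sigma$ is odd. By (c), $\sigma\theta$ acts as an element $g\in G$, and $g^{-1}y=\theta y^*$. A transposition in $\Gamma_i$ moves only the points whose support meets it, and these form at most a $2t_{ij}/m_i$ fraction of $\Omega_j$. For $i\in L$ this is at most $2/\kappa_j$, and by (b) it is nonzero for at most $4\ln n_j$ indices.

Therefore $x$ and $g^{-1}y$ differ on at most a $40\ln n_j/\kappa_j\le\varepsilon$ fraction of each $\Omega_j$. ∎

### A.2 Proof of Lemma 1

Each orbit of $I$ is the image of an orbit of $\Omega^k$ under an equivariant map. Give each orbit of $I$ its own channel, pull functions back along these maps, and extend them by zero. This embeds $\mathbb R^I$ equivariantly in some $\mathbb R^{\Omega^k\times[a]}$. The embedding commutes with the ReLU, and averaging over fibers is an equivariant left inverse. Composing each affine layer with these maps gives a network of order $k$ with the same output. ∎

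### A.3 Proof of Lemma 2

Let $H=G_S$. Suppose that for every $g\in G$ some $F_g\in\mathcal N_\ell(H)$ separates $x$ from $gy$. For $R$ large enough, the $H$-network
$$F(u)=\max\Big\{0,\ 1-R\sum_{g\in G}|F_g(u)-F_g(x)|\Big\}$$
equals 1 at $x$ and vanishes on the $G$-orbit of $y$. The sum over cosets $\bar F(u)=\sum_{gH}F(g^{-1}u)$ then satisfies $\bar F(x)\ge1$ and $\bar F(y)=0$.

To compute $\bar F$, run one copy of $F$ for each coset. A hidden layer of $F$ indexed by $I$ becomes a layer indexed by the pairs $[g,i]\in G\times I$, with $[gh,i]=[g,hi]$ for $h\in H$. Neuron $[g,i]$ holds the value of neuron $i$ on the input $g^{-1}u$. With $G$ acting on the left, this network is $G$-equivariant.

If the stabilizer of $i$ contains $H_{S'}$, then the stabilizer of $[g,i]$ contains $G_{g(S\cup S')}$. By Lemma 1, $\bar F\in\mathcal N_{|S|+\ell}(G)$, which is a contradiction. ∎

### A.4 Proof of Lemma 3

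We use three published results.

- **(F1)** Every finite simple group is generated by two elements [1].
- **(F2)** A nonabelian simple primitive group of degree $N$ has a base of size at most $9\log N$, unless it is an alternating group acting on the subsets of a fixed size [11].
- **(F3)** For sufficiently large $m=|\Gamma|$, if $W\le\mathrm{Alt}(\Gamma)$ has index less than $\binom m{\lfloor m/4\rfloor}$, then some $U\subseteq\Gamma$ with $|U|<m/4$ is stabilized by $W$ and satisfies $\mathrm{Alt}(\Gamma\setminus U)\le W$ [8, Theorem 5.2A].

Write $M=A\times T_1\times\dots\times T_s$. Conjugation by $G$ preserves the center $A$ and permutes the $T_i$. Choose a point $o_j$ in each $\Omega_j$.

**Step 1: dividing the size of an orbit among the factors.** Fix $j$, and let $J$ be the stabilizer of $o_j$ in $T_1\cdots T_s$. Its index is at most $n_j$. Let $P_i$ and $Q_i$ be the projections to $T_i$ of $J\cap(T_1\cdots T_i)$ and $J\cap(T_i\cdots T_s)$, respectively. Then $|J|=\prod_i|P_i|=\prod_i|Q_i|$.

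Put $W_{ij}=P_i\cap Q_i$ and $n_{ij}=[T_i:W_{ij}]$. Since $n_{ij}\le[T_i:P_i][T_i:Q_i]$, we get
$$\prod_i n_{ij}\le n_j^2.\tag{1}$$
The commutator of an element of $T_1\cdots T_i$ with an element of $T_i\cdots T_s$ lies in $T_i$. Consequently,
$$[W_{ij},W_{ij}]\ \le\ (T_i)_{o_j}\ \le\ W_{ij}.\tag{2}$$
In particular, $n_{ij}=1$ if and only if $T_i$ acts trivially on $\Omega_j$. So for each $i$ there is a $j$ with $n_{ij}>1$.

**Step 2: light and heavy factors.** Let $C_0$ be a large absolute constant. Call $T_i$ *light* if, for some $j$ with $n_{ij}>1$, it has a base in $\Omega$ of size at most $C_0\log n_{ij}$. Otherwise call it *heavy*.

By (2), the action of $T_i$ on the cosets of any overgroup of $W_{ij}$ is a quotient of its action on $T_io_j$. A base for such a coset action therefore lifts to a base of the same size in $\Omega$.

Let $T_i$ be heavy, and let $n_{ij}>1$. Applying (F2) to a maximal overgroup of $W_{ij}$ shows that $T_i=\mathrm{Alt}(\Gamma_i)$ and that the coset action is on subsets of a fixed size. The $m_i=|\Gamma_i|$ cyclic intervals of that size form a base. Hence $m_i>C_0\log n_{ij}$, and (F3) applies to $W_{ij}$. It gives a nonempty set $U$ of size $t<m_i/4$ with $n_{ij}\ge\binom{m_i}t$. Since $\mathrm{Alt}(\Gamma_i\setminus U)$ is perfect, (2) yields
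$$\mathrm{Alt}(\Gamma_i\setminus U)\ \le\ (T_i)_{o_j}\ \le\ \mathrm{Stab}(U).\tag{3}$$

We claim that $t\le\sqrt{m_i}$. A random $t$-set separates a given pair of elements with probability at least $t/m_i$. By a union bound, the action on $t$-sets has a base of size at most $\lceil2(m_i/t)\ln m_i\rceil$. If $t>\sqrt{m_i}$, this is $O(\sqrt{m_i}\log m_i)$, which is $O(\log\binom{m_i}t)$. Then $T_i$ would be light, and the claim follows. It implies
$$n_{ij}\ge(m_i/t)^t\ge m_i^{t/2}.\tag{4}$$

**Step 3: supports and the action of $\Sigma$.** The sets $\Gamma_i$ in the lemma are those of the heavy factors. Define $\mathrm{supp}(\omega)\cap\Gamma_i$ to be the complement of the largest orbit of $(T_i)_\omega$ on $\Gamma_i$. For $\omega=o_j$ this is the set $U$ in (3), or the empty set if $n_{ij}=1$. For other $\omega\in\Omega_j$, the stabilizer is conjugate to $(T_i)_{o_j}$ in $T_i$, so (3) holds with the corresponding support. Property (b) now follows from (1), (4) and the claim.

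For $\sigma\in\Sigma$, define $\sigma\omega=a\omega$, where $a\in\prod_i\mathrm{Alt}(\Gamma_i)\le M$ agrees with $\sigma$ on $\mathrm{supp}(\omega)$. Such an $a$ exists because each $\Gamma_i$ has at least two elements outside the support. By (3), the choice of $a$ does not matter. Since $\mathrm{supp}(a\omega)=a\,\mathrm{supp}(\omega)$, this defines an action that satisfies (a) and (c).

Let $M_0$ be the product of $A$ and the light factors. It centralizes the heavy factors, so it leaves supports unchanged and commutes with the action of $\Sigma$.

**Step 4: choosing $S_0$.** We include four kinds of points. Below, $h\in G$ fixes all of them.

*(i) The points $o_j$.* These force $h$ to preserve each $\Omega_j$.

*(ii) Points that make $h$ centralize $A$.* On $\Omega_j$, the group $A$ is central in a transitive group. So an element of $A$ that fixes one point of $\Omega_j$ fixes all of them. The group induced by $A$ on $\Omega_j$ thus has order at most $n_j$, and is generated by the images of at most $\log n_j$ elements $a$. Include the points $ao_j$. Then $hah^{-1}\in A$ agrees with $a$ at $o_j$, hence on all of $\Omega_j$. As this holds for every $j$, the element $h$ centralizes $A$.

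*(iii) Points that make $h$ centralize the light factors.* Let $T$ be light, with a base $B$ as in Step 2, and let $\tau_1,\tau_2$ be generators given by (F1). Include $B\cup\tau_1B\cup\tau_2B\cup\tau_1\tau_2B$. Put $\tau_p'=h\tau_ph^{-1}$. On $B$, the elements $\tau_1',\tau_2',\tau_1'\tau_2'$ agree with $\tau_1,\tau_2,\tau_1\tau_2$, respectively.

If $hTh^{-1}\ne T$, then these two factors commute, and for all $b\in B$,
$$\tau_1\tau_2b=\tau_1'\tau_2'b=\tau_1'\tau_2b=\tau_2\tau_1'b=\tau_2\tau_1b.$$
Since $B$ is a base, $T$ would be abelian. So $h$ normalizes $T$, and agreement on $B$ gives $\tau_p'=\tau_p$.

*(iv) Points that fix the supports of the $o_j$.* By (iii), $h$ permutes the heavy factors. Every isomorphism between alternating groups of degree at least 7 is induced by a unique bijection. So there is a unique permutation $\pi_h$ of $\Gamma$, permuting the sets $\Gamma_i$, that induces conjugation by $h$ on $\prod_i\mathrm{Alt}(\Gamma_i)$. The map $h\mapsto\pi_h$ is a homomorphism, and $\mathrm{supp}(h\omega)=\pi_h\,\mathrm{supp}(\omega)$.

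For each $j$ and each $c\in\mathrm{supp}(o_j)$, include a point whose support is $\mathrm{supp}(o_j)$ with $c$ replaced by another element. Then $\pi_h$ fixes every $\mathrm{supp}(o_j)$ pointwise. These supports meet every $\Gamma_i$, so $\pi_h\in\Sigma$, and $\pi_ho_j=o_j$ by (a).

Every point of $\Omega$ has the form $bao_j$ with $b\in M_0$ and $a\in\prod_i\mathrm{Alt}(\Gamma_i)$. For such a point,
$$h(bao_j)=b\,(\pi_ha\pi_h^{-1})\,o_j=\pi_h(bao_j).$$
This proves (d). Finally, (1) and (b) give
$$|S_0|\le\sum_j\big(1+\log n_j+8C_0\log n_j+4\ln n_j\big)=O(\lambda).\qquad∎$$

### A.5 Proof of Lemma 4

Only the indices $i\in L$ and the orbit $\Omega_j$ play a role, so here "support" means the part of the support in $\bigcup_{i\in L}\Gamma_i$. Write $t_i=t_{ij}$ and $t=\sum_{i\in L}t_i$. By Lemma 3(b), $t\le4\ln n_j$.

We choose the probes one at a time. The readings of the probes chosen so far define a coloring $\chi$ of each $\Gamma_i$. Let $Y\le\Sigma_L$ be the group preserving $\chi$. Let $e$ be the least fraction of $\Omega_j$ on which $x$ differs from a $Y$-invariant function. Adding a probe shrinks $Y$, so it cannot increase $e$.

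Let $b_i$ be uniform in $\Gamma_i$, and let $\mathsf H$ denote entropy with natural logarithms. Define
$$\Psi=\sum_{i\in L}t_i\,\mathsf H(\chi(b_i)),\qquad\text{so that}\qquad0\le\Psi\le\sum_it_i\ln m_i\le4\ln n_j.$$
We show that some probe increases $\Psi$ by at least $e-3t/\kappa$. After $\kappa$ such probes, the final value of $e$ satisfies $\kappa(e-3t/\kappa)\le4\ln n_j$, which proves the lemma.

**The gain from one probe.** For $c\in\mathrm{supp}(\omega)\cap\Gamma_i$, set
$$D(\omega,c)=\Pr\big[x((c\,b)\omega)\ne x((c\,b')\omega)\big],$$
where $b$ is uniform in $\Gamma_i$ and $b'$ is uniform in the color class of $b$. Every probability vector satisfies $1-\sum_vp_v^2\le\sum_vp_v\ln(1/p_v)$. So the conditional entropy of the reading $x((c\,b)\omega)$ given $\chi(b)$ is at least $D(\omega,c)$.

A probe $(\omega,(c_i))$ therefore increases $\Psi$ by at least $\sum_it_iD(\omega,c_i)$. Choosing each $c_i$ to maximize $D(\omega,c_i)$, we see that it is enough to prove
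$$e\ \le\ \frac{3t}\kappa+\max_{\omega\in\Omega_j}\sum_{c\in\mathrm{supp}(\omega)}D(\omega,c).\tag{5}$$

**Passing to independent coordinates.** Choose a representative $\rho$ of each $\Sigma_L$-orbit in $\Omega_j$. Order their supports so that position $p\in[t]$ always lies in the same set $\Gamma_{i(p)}$. For a tuple $\mathbf a\in\prod_p\Gamma_{i(p)}$ with distinct entries, let $\rho[\mathbf a]$ be the image of $\rho$ under an element of $\Sigma_L$ that carries its ordered support to $\mathbf a$. This is well defined by Lemma 3(a).

Draw $\rho$ with probability proportional to the size of its orbit. Independently, draw $\mathbf a$ uniformly among tuples with distinct entries, and then $\mathbf a'$ uniformly among such tuples with $\chi(\mathbf a')=\chi(\mathbf a)$. Then $\rho[\mathbf a]$ is uniform in $\Omega_j$, and $\rho[\mathbf a']$ is uniform in its $Y$-orbit. Taking the most frequent value of $x$ on each $Y$-orbit gives
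$$e\le\Pr\big[x(\rho[\mathbf a])\ne x(\rho[\mathbf a'])\big].$$

Let $\mathbb P$ be the law under which the pairs $(a_p,a_p')$ are independent across $p$, with $a_p$ uniform in $\Gamma_{i(p)}$ and $a_p'$ uniform in the color class of $a_p$. The representative $\rho$ is drawn independently as before. Under $\mathbb P$, each $a'_p$ is also uniform.

Let $\mathcal E$ be the event that the sets $\{a_p,a_p'\}$ are pairwise disjoint. Then
$$\mathbb P(\mathcal E^c)\le\sum_i\binom{t_i}2\frac4{m_i}\le\frac{2t}\kappa.$$
Each outcome in $\mathcal E$ is at least as likely under the first law as under $\mathbb P$, because the first law makes both of its uniform choices from smaller sets. Comparing the probabilities that the two values of $x$ agree, we obtain
$$e\le\frac{2t}\kappa+\mathbb P\big[\mathcal E\text{ and }x(\rho[\mathbf a])\ne x(\rho[\mathbf a'])\big].\tag{6}$$

**Changing one coordinate at a time.** Put $\mathbf a^{(p)}=(a_1',\dots,a_p',a_{p+1},\dots,a_t)$. On $\mathcal E$, each of these tuples has distinct entries. The event in (6) then implies that $x(\rho[\mathbf a^{(p-1)}])\ne x(\rho[\mathbf a^{(p)}])$ for some $p$.

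Fix $p$, and let $\mathbf u$ be $\mathbf a^{(p)}$ with its $p$th entry replaced by a fresh uniform element of $\Gamma_{i(p)}$. The entries of $\mathbf u$ are independent and uniform, and $\mathbf u$ is independent of $(a_p,a_p')$.

The fresh entry coincides with another entry with probability at most $t_{i(p)}/m_{i(p)}\le1/\kappa$. If it does not, and $\mathcal E$ holds, then $\mathbf u$ has distinct entries and
$$\rho[\mathbf a^{(p-1)}]=(u_p\,a_p)\,\rho[\mathbf u],\qquad\rho[\mathbf a^{(p)}]=(u_p\,a_p')\,\rho[\mathbf u].$$
So position $p$ contributes at most
$$\frac1\kappa+\mathbb E\big[\mathbf 1\{\mathbf u\text{ has distinct entries}\}\,D(\rho[\mathbf u],u_p)\big]$$
to the probability in (6). The law of $(\rho,\mathbf u)$ does not depend on $p$. Summing over $p$ gives (5). ∎

## Appendix B. Proofs for Section 5

Both lower bounds follow from the next two lemmas.

**Lemma 5.** There is $\gamma>0$ with the following property. Let $K$ have index 2 in $\tilde K\le\mathrm{Sym}(\Delta)$, and suppose that:

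- some transitive decomposable subgroup of $K$ is normal in $\tilde K$;
- any $\ell$ points of $\Delta$ are fixed by some element of $\tilde K\setminus K$;
- some $z\in[0,1]^\Delta$ satisfies $\|gz-z\|\ge\delta$ for all $g\in\tilde K\setminus K$.

Then for every $r\ge1$ there is a group $G$ on $\Delta\times[r]$ with $\lambda(G)\le r(1+\log|\Delta|)$ and
$$E_k(G)\ge\delta/20\qquad\text{whenever }2k<\gamma(\ell+1)r.$$
For $r=1$ we can take $G=K$. For an infinite set of $r$, not depending on $K$, we can take $G$ transitive.

**Lemma 6.** Let $\mathcal R$ be a set of permutations of $\Delta$, and let $\mu(g)$ be the number of points moved by $g$. If $\sum_{g\in\mathcal R}e^{-\mu(g)/24}<1$, then some $z\in\{0,1\}^\Delta$ differs from $gz$ in at least $\mu(g)/12$ places for every $g\in\mathcal R$.

### B.1 Proof of Theorem 3

Let $\Delta=\mathbb F_3^d$. Let $\tilde K$ be the group of invertible affine maps, and let $K$ be its subgroup of determinant 1. The group $K$ is primitive, being 2-transitive for $d\ge2$ and transitive of prime degree for $d=1$. The translations form a transitive abelian normal subgroup.

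Any $d$ points lie in an affine hyperplane, and this hyperplane is fixed pointwise by a map of determinant $-1$. So we can take $\ell=d$.

A nonidentity affine map moves at least $2\cdot3^{d-1}$ points, while $|\tilde K|\le3^{d^2+d}$. For large $d$, Lemma 6 therefore gives $\delta=1/18$. For each of the finitely many other $d$, an injective $z$ gives some $\delta>0$. Lemma 5 completes the proof, since $1+d\log3\le3d$. ∎

### B.2 Proof of Theorem 4

Let $\tilde K=S_m$ and $K=A_m$ act on the set $\Delta$ of 2-element subsets of $[m]$. Any $\ell=\lfloor(m-2)/2\rfloor$ such subsets miss two elements of $[m]$, so they are all fixed by a transposition.

If a permutation $g$ moves $a$, then it moves every subset $\{a,b\}$ with $b\notin\{a,ga\}$. A permutation that moves $s\ge2$ elements thus moves at least $s(m-2)/2$ points of $\Delta$. There are at most $m^s$ such permutations, and $\sum_{s\ge2}m^se^{-s(m-2)/48}<1$ for large $m$. Lemma 6 gives
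$$\delta\ge\frac{m-2}{12\binom m2}\ge\frac1{12m},$$
and Lemma 5 completes the proof. ∎

### B.3 Proof of Lemma 5

By the Gilbert–Varshamov bound [10], there is $\gamma>0$ such that, for every $r$, some binary linear code $\mathcal D$ of length $r$ has dimension at least $r/2$ and minimum distance at least $\gamma r$. Bazzi and Mitter [4] proved that, for infinitely many $r$ and a possibly smaller $\gamma$, such a code can be chosen invariant under a dihedral group $P$ acting regularly on the coordinates. For the other $r$, let $P$ be trivial.

Put $\mathcal C=\mathcal D^\perp$. This code is $P$-invariant and has at most $2^{r/2}$ words. Its projection onto any set of fewer than $\gamma r$ coordinates is surjective.

Let $\mathrm{sgn}:\tilde K\to\mathbb F_2$ be the homomorphism with kernel $K$. Define the following groups on $\Delta\times[r]$:
$$\tilde G=\tilde K^r\rtimes P,\qquad G=\big\{(g_1,\dots,g_r)\in\tilde K^r:(\mathrm{sgn}\,g_j)_j\in\mathcal C\big\}\rtimes P.$$
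The $r$th direct power of the given decomposable subgroup is normal in $G$, which bounds $\lambda(G)$. If $P$ is transitive, then so is $G$. If $r=1$, then $\mathcal C=\{0\}$ and $G=K$.

We claim that $G$ and $\tilde G$ have the same orbits on tuples of length at most $2k$. Fix such a tuple and an element $(g_j)\in\tilde K^r$. Fewer than $\gamma r$ of the blocks $\Delta\times\{j\}$ contain more than $\ell$ entries of the tuple. Choose $v\in\mathcal C$ that agrees with $(\mathrm{sgn}\,g_j)_j$ on those blocks. On every other block, the second hypothesis lets us give $g_j$ the sign $v_j$ without changing its action on the tuple. Since $P\le G$, the claim follows.

An affine map between tensor layers is equivariant exactly when its coefficients are constant on orbits of index tuples. By the claim, every network in $\mathcal N_k(G)$ is $\tilde G$-invariant.

A Hamming ball of radius $r/10$ contains at most $2^{0.47r}$ words. So some $w\in\mathbb F_2^r$ is at distance at least $r/10$ from $\mathcal C$. Pick $\tau\in\tilde K\setminus K$, and set
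$$x=(z,\dots,z),\qquad y=(\tau^{w_1}z,\dots,\tau^{w_r}z).$$
These inputs lie in the same $\tilde G$-orbit, so $x\sim_{G,k}y$.

Every $G$-translate of $x$ has the form $(g_1z,\dots,g_rz)$ with sign vector in $\mathcal C$. In at least $r/10$ blocks we have $\mathrm{sgn}\,g_j\ne w_j$, and in each of them $\|g_jz-\tau^{w_j}z\|\ge\delta$. Hence $d_G(x,y)\ge\delta/10$, and Theorem 1 gives $E_k(G)\ge\delta/20$. ∎

### B.4 Proof of Lemma 6

Choose $z$ uniformly at random. A cycle of length $q\ge2$ contains $\lfloor q/2\rfloor\ge q/3$ disjoint pairs of the form $\{u,gu\}$. So $g$ has at least $\mu(g)/3$ such disjoint pairs. Independently for each pair, $z$ takes different values on its two points with probability $1/2$.

By Hoeffding's inequality, the probability that this happens for fewer than a quarter of the pairs is at most $e^{-\mu(g)/24}$. Each pair on which it happens contains a place where $z$ and $gz$ differ. A union bound over $\mathcal R$ finishes the proof. ∎
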